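# The Maximum Likelihood Probability of Root-Uniform Patterns, and How Far Quasi-Uniformity Extends

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Orlitsky, and Pan showed that among distributions over $m$ elements, the uniform one maximizes the probability of every quasi-uniform $m$-symbol pattern. We show that it suffices for the largest and smallest multiplicities to satisfy $\sqrt{\mu_1}-\sqrt{\mu_m}\le\sqrt{1-1/m}$. Under this condition the unrestricted pattern maximum likelihood (PML) distribution is also uniform when $\mu_m\ge4$, and, with at most finitely many exceptions, when $\mu_m\ge2$. Conversely, for any two multiplicities violating the condition with $m+1$ in place of $m$, we construct an $m$-symbol pattern whose PML distribution is not uniform. Hence for integers $2\le a\le b$, all but finitely many patterns with multiplicities in $[a,b]$ have uniform PML if and only if $\sqrt b-\sqrt a<1$.**

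## I. Introduction

Many properties of a source, including its entropy and support size, depend only on the multiset of its probabilities. *Pattern maximum likelihood (PML)* [1] estimates this multiset from a sample. It replaces each symbol by its order of first appearance, so that *banana* becomes 123232, and selects the distribution under which this *pattern* is most likely.

Unlike empirical frequency, PML can attribute unequal counts to equal probabilities. For example, it explains the counts 3, 2, 1 of *banana* by $(1/3,1/3,1/3)$ [2]. This tendency to group nearby counts also motivates the approximation algorithm of [3]. We ask how close the counts must be to guarantee that the exact PML distribution is uniform.

Binary patterns, and patterns whose multiplicities are all equal, were solved in [1]. Acharya, Orlitsky, and Pan [2] called a pattern *quasi-uniform* if $(\mu_i-\mu_j)^2\le\mu_i+\mu_j$ for all its multiplicities. Their Lemma 1 shows that the uniform distribution is then optimal among those with support size $m$, the number of symbols seen. Their Corollary 2 removes the support restriction when all multiplicities exceed $\log_2(m+1)$.

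Further sufficient conditions and exact solutions appear in [4], [5], [6]. We know these works only in outline, and know of no earlier general condition reaching beyond the quasi-uniform range. Chan, Fernandes, Kashyap, and Krishnapur [7] found the threshold at which a uniform distribution stops being a *local* maximum. This gives a necessary condition, which they note is not sufficient.

We determine how far the results of [2] extend. For multiplicities near $\mu$, quasi-uniformity allows a range of about $\sqrt{2\mu}$. We widen it to about $2\sqrt{(1-1/m)\mu}$, and replace the logarithmic assumption by a constant one. We then give matching examples. For each interval of multiplicities starting at 4 or above, the two results decide whether uniformity is guaranteed for all but at most one value of $m$.

The proof in [2] equalizes an arbitrary pair of probabilities, and therefore stops at the binary threshold. We instead find one pair of elements whose counts are only weakly correlated, and show that their probabilities cannot differ.

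## II. Notation

A pattern $\overline\psi$ has length $n$, $m\ge2$ distinct symbols, and multiplicities $\mu_1\ge\cdots\ge\mu_m$. A distribution $P=(p_1,\dots,p_k)$ assigns it probability
$$P(\overline\psi)=\sum_f\prod_{t=1}^m p_{f(t)}^{\mu_t},$$
where $f$ ranges over the injections from $[m]$ to $[k]$.

A PML distribution maximizes the pattern's probability over all distributions, including those with a continuous part. By [1, Theorems 1, 2, 6] a maximizer exists, and if $\mu_m\ge2$, every maximizer is discrete with support size at most $m+(m-1)/(2^{\mu_m}-2)$. A pattern has *uniform PML* if every maximizer is uniform over a finite set.

For integers $1\le a\le b$, let $d=b-a$ and
$$D=4ab-(a+b-1)^2=2a+2b-1-d^2=4a-(d-1)^2 .$$
Modulo 4, $D$ is 0 for odd $d$ and 3 for even $d$. Hence $\sqrt b-\sqrt a<1$, $D>0$, and $D\ge3$ are equivalent. Also,
$$\sqrt b-\sqrt a\le\sqrt{1-1/m}\iff d^2\le(m-1)D. \tag{1}$$
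Indeed, squaring twice turns the left side into $mD\ge2(a+b-1)+1/m$. For integers this means $mD\ge2a+2b-1=D+d^2$.

## III. Results

Call a pattern *root-uniform* if
$$\sqrt{\mu_1}-\sqrt{\mu_m}\le\sqrt{1-1/m}.$$
By (1), every quasi-uniform pattern with $m\ge3$ is root-uniform.

**Theorem 1:** Among distributions with support size $m$, the probability of a root-uniform $m$-symbol pattern is maximized by the uniform distribution, and by no other. ■

For example, $1^92^53^5$ is root-uniform but not quasi-uniform. Its PML support size is 3 by the bound in Section II, so its PML distribution is $(1/3,1/3,1/3)$.

With many symbols, PML may postulate unseen elements, and Theorem 1 no longer determines it. The next theorem allows any support size.

**Theorem 2:** Every root-uniform pattern with $\mu_m\ge4$ has uniform PML. So do all but finitely many root-uniform patterns with $\mu_m\in\{2,3\}$. ■

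For these patterns, computing PML reduces to maximizing $k!/\big((k-m)!\,k^n\big)$ over $k$. We do not know whether any exceptions with $\mu_m\in\{2,3\}$ exist, and our proof does not bound their number.

Some restriction on singletons is needed. The pattern $1^323\cdots m$ is root-uniform for $m\ge3$, and uniform distributions give it probability at most $\max_k k^{-2}e^{-\binom m2/k}=O(m^{-4})$. One element of probability $3/n$ together with a continuous part gives it probability $\Omega(m^{-3})$. Patterns of this form are solved in [8].

The range in Theorems 1 and 2 cannot be substantially widened.

**Theorem 3:** Let $m\ge2$ and $1\le a<b$ be integers with
$$\sqrt b-\sqrt a>\sqrt{1-1/(m+1)}.$$
There is an $m$-symbol pattern with multiplicities $a$ and $b$ for which no uniform distribution over $k\ge m$ elements is even a local maximum. Moreover, for each even $m$, the constant $1-1/m$ in Theorem 1, and in the first part of Theorem 2, cannot be replaced by any larger number. ■

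For example, every pattern with at least 13 symbols, each appearing between 7 and 13 times, has uniform PML. This fails for the 12-symbol pattern $1^{13}\cdots5^{13}6^7\cdots12^7$, by (12) below. If 14 appearances are allowed, it fails for every number of symbols.

**Corollary 4:** For integers $2\le a\le b$, all but finitely many patterns with multiplicities in $[a,b]$ have uniform PML if and only if $\sqrt b-\sqrt a<1$. ■

Table I compares the ranges.

| Smallest multiplicity $a$ | 2 | 3 | 4 | 5 | 7 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Largest quasi-uniform $b$ | 4 | 6 | 7 | 8 | 11 | 15 | 114 |
| Largest $b$ in Corollary 4 | 5 | 7 | 8 | 10 | 13 | 17 | 120 |
| Least $m$ making that range root-uniform | 4 | 7 | 4 | 8 | 13 | 14 | 12 |

TABLE I. Ranges of multiplicities

Theorem 1 bounds the generating function of a randomly permuted vector by that of a multinomial. Related Gaussian bounds are studied in [9], [10], and the lower bound in [10] involves the same factor $m/(m-1)$.

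## IV. Proofs

Throughout, all multiplicities lie in $[a,b]$, with $a<b$. For $P=(p_1,\dots,p_k)$ with positive entries, let $x_i=np_i$ and $F(x)=\sum_f\prod_t x_{f(t)}^{\mu_t}$. Draw $f$ with probability proportional to its term in $F$. Set $N_i=\mu_t$ if $f(t)=i$, and $N_i=0$ if $i$ is unused. Then $\sum N_i=n$. Write
$$c_{il}=-\operatorname{Cov}(N_i,N_l).$$

Suppose $P$ maximizes the pattern probability on the $k$-element simplex. Since $F$ is homogeneous, for all $w\ge0$,
$$E\prod_i w_i^{N_i}\le\Big(\sum_i x_iw_i/n\Big)^n. \tag{2}$$
At a local maximum, (2) holds for $w$ near $(1,\dots,1)$.

For $S\subseteq[k]$, let $N_S$ and $x_S$ be the corresponding sums over $S$. By (2), the moment generating function of $N_S$ is at most that of a Binomial$(n,x_S/n)$ variable. Comparing Taylor expansions at zero, and separately setting $w_i=0$, we obtain
$$EN_i=x_i,\qquad \operatorname{Var}N_S\le\frac{x_S(n-x_S)}n,\qquad \Pr(N_i=0)\le e^{-x_i}. \tag{3}$$

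For $u>v>0$, let $\rho=u/v$, $\tau=\frac12\ln\rho$, and
$$\Psi(u,v)=\frac{d(u-v)}{\rho^d-1}-(v-a)(b-u).$$
The first lemma shows that unequal probabilities force correlated counts.

**Lemma 5:** Let $P$ be a maximizer, with $x_i=u>v=x_l$. If $k=m$, then $c_{il}\ge\Psi(u,v)$. For any $k$, if $a\ge d$, then
$$c_{il}\ge\Psi(u,v)-\tfrac{ab}2\,(e^{-u}+e^{-v}). \tag{4}$$
For any fixed $a,b$, (4) holds up to an error that tends to zero as $\rho\to1$.

*Proof:* Define
$$\Phi(\mu,\nu)=(\nu-a)(b-\mu)+\tfrac d2(\mu-\nu)\big(1-\coth d\tau\big).$$
This is $-\mu\nu$ plus an affine function, and $\Phi(u,v)=-\Psi(u,v)$. Hence $E\Phi(N_i,N_l)=c_{il}-\Psi(u,v)$.

Exchanging the elements $i$ and $l$ shows that
$$\Pr(N_i=\mu,N_l=\nu)=\rho^{\mu-\nu}\Pr(N_i=\nu,N_l=\mu).$$
So given the unordered pair $\{N_i,N_l\}=\{\mu,\nu\}$ with $\mu\ge\nu$, the mean of $N_i-N_l$ is $(\mu-\nu)\tanh((\mu-\nu)\tau)$. The function $\Phi+\frac d2(\mu-\nu)\coth d\tau$ is symmetric, so the conditional mean of $\Phi$ is
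$$(\nu-a)(b-\mu)+\frac d2(\mu-\nu)\left(1-\frac{\tanh((\mu-\nu)\tau)}{\tanh d\tau}\right).$$
This is nonnegative for $\mu,\nu\in[a,b]$, which proves the first claim. It equals $-ab$ for $\mu=\nu=0$.

Now let $\nu=0<\mu$. The ratio of hyperbolic tangents is at most $\mu/d$ if $\mu\ge d$, and in every case tends to $\mu/d$ as $\tau\to0$. Substituting $\mu/d$ for it gives $\frac12(\mu-a)(b-\mu)-\frac{ab}2\ge-\frac{ab}2$. Thus each zero among $N_i,N_l$ costs at most $ab/2$, exactly when $a\ge d$ and asymptotically otherwise. Apply (3). ■

We next bound $\Psi$. Let
$$\phi(Y)=\frac{Y\coth Y-1}{Y^2}=\sum_{i\ge1}\frac2{Y^2+\pi^2i^2},\qquad \Gamma(\beta,s)=1-\frac4{1+\beta}\,\phi\Big(\frac{2s}{1+\beta}\Big).$$
Jensen's inequality with weights $6/(\pi i)^2$ gives $\phi(Y)\ge1/(3+Y^2/5)$. Using $1-1/M\le M-1$ for $M>0$,
$$\Gamma(\beta,s)\le\frac{s^2}{5(1+\beta)}-\frac{1-3\beta}4. \tag{5}$$
Since $\phi$ decreases, for $s\le1$ we also have $\Gamma(\beta,s)\le2+\beta-2\coth\frac2{1+\beta}$. Hence
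$$\Gamma(\beta,s)\le0.202,\ 0.124,\ 0.081,\ 0.053\quad\text{for}\quad\beta=\tfrac12,\ \tfrac13,\ \tfrac14,\ \tfrac15. \tag{6}$$

**Lemma 6:** Let $d\ge3$, $D>0$, and $a\le v<u\le b$. Put $z=(u+v-a-b)/d$ and $s=(u-v)/d$, so that $|z|+s\le1$.

(a) If $\frac15\le\beta\le(D-1)/d^2$, then
$$4\Psi/d^2\ge\beta+\tfrac38z^2-\Gamma(\beta,s)s^2.$$

(b) If $0\le\beta\le\min\{\frac16,D/d^2\}$, then
$$4\Psi/d^2\ge\beta+s^2\Big(0.214-\frac{3\beta}4-\frac{s^2}{5(1+\beta)}\Big).$$

*Proof:* Direct substitution gives $4\Psi/d^2=z^2-1-s^2+2s\coth d\tau$. Let
$$h=\frac1d,\qquad X=\frac{2(u+v)}{d^2}=1+(D+1)h^2+2hz,\qquad \epsilon=\frac{u-v}{u+v}=\frac{2hs}X.$$
Since $D\ge3$, we have $\epsilon\le d/(a+b)\le2d/(d^2+4)\le\frac12$. Therefore
$$\tau=\operatorname{artanh}\epsilon\le\epsilon\big(1+\tfrac13\epsilon^2+\tfrac4{15}\epsilon^4\big)\le\frac{\epsilon}{1-\frac38\epsilon^2},$$
so $d\tau\le2s/X'$, where $X'=X-3h^2s^2/(2X)$.

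The function $y\mapsto2s\coth(2s/y)$ is convex for $y>0$. Its derivative at $y=1+\beta$ is $\chi=(Y/\sinh Y)^2$, where $Y=2s/(1+\beta)$. Bounding its value at $X'$ by this tangent,
$$4\Psi/d^2\ge\beta-\Gamma(\beta,s)s^2+R,$$
where
$$R=z^2+\chi\Big((D+1)h^2-\beta+2hz-\frac{3h^2s^2}{2X}\Big).$$

(a) Here $(D+1)h^2-\beta\ge2h^2$, and
$$\frac sX=\frac{d\epsilon}2\le\frac{d^2}{2(a+b)}\le\frac1{1+\beta}.$$
Since $Y\le5/3$, completing the square in $h$ gives
$$R\ge z^2+\chi\big((2-\tfrac34Y)h^2+2hz\big)\ge z^2\Big(1-\frac{\chi}{2-\frac34Y}\Big).$$
Now $(2-\frac34Y)/\chi\ge(2-\frac34Y)(1+Y^2/6)^2$. The last expression decreases, as its derivative has the sign of $-\frac34+\frac43Y-\frac58Y^2<0$. At $Y=5/3$ it equals $\frac34(79/54)^2>\frac85$. Thus $R\ge\frac38z^2$.

(b) By (5), it suffices to show $R\ge-0.036s^2$. Note that
$$X\ge4ah^2\ge(1-h)^2+3h^2\ge\tfrac34.$$
If $d=3$, then $Dh^2-\beta\ge\frac49-\frac16>2h^2$, so $R\ge z^2+\chi(h^2+2hz)\ge0$.

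Let $d\ge4$. We have $1-\chi\ge\chi Y^2/3\ge\frac{48}{49}\chi s^2$. If $|z|\ge\frac32h$, then
$$R\ge\chi(z+h)^2+(1-\chi)z^2-2\chi h^2s^2\ge0.$$
Otherwise $X\ge1$. Since $z^2+\chi(h^2+2hz)\ge\chi(1-\chi)h^2$,
$$R\ge h^2s^2\big(\tfrac{48}{49}\chi^2-\tfrac32\chi\big)\ge-\tfrac{147}{256}h^2s^2\ge-0.036s^2.\qquad■$$

The last lemma supplies a weakly correlated pair.

**Lemma 7:** Let $k=m\ge3$. Suppose $j$ multiplicities equal $b$ and the other $m-j$ equal $a$, where $0<j<m$. Let $P$ be a maximizer, and let $S$ be the set of elements having some given probability, with $1\le r=|S|\le m/2$. For $i\in S$, put
$$\zeta=\frac{2x_i-a-b}d,\qquad \alpha=\frac{(m-1)(m-2r)}{(m-2)(m-r)}\in[0,1].$$
Then some $l\notin S$ satisfies
$$\frac{4c_{il}}{d^2}\le\frac{1-\alpha\zeta^2-(1-\alpha)\zeta^4}{m-1}.$$

*Proof:* Write $N_l=a+dI_l$ and $\gamma_{il}=c_{il}/d^2$. The indicators $I_l$ have constant sum, so
$$\sum_{l\ne i}\gamma_{il}=\operatorname{Var}I_i=(1-\zeta^2)/4. \tag{7}$$

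Take $i'\in S\setminus\{i\}$, if there is one. Let $q_{11},q_{10},q_{01},q_{00}$ be the joint probabilities of $(I_i,I_{i'})$. They are proportional to $x_i^{2d}e_{j-2}$, $x_i^de_{j-1}$, $x_i^de_{j-1}$, $e_j$, where the $e$'s are the elementary symmetric polynomials of the other $m-2$ values $x_l^d$. Newton's inequality states that
$$e_{j-2}e_j\le\frac{(j-1)(m-j-1)}{j(m-j)}\,e_{j-1}^2.$$
Therefore
$$\gamma_{ii'}=q_{10}^2-q_{11}q_{00}\ge\frac{4(m-1)}{m^2}\,q_{10}^2,\qquad q_{10}=\frac{1-\zeta^2}4+\gamma_{ii'}.$$
Write $4(m-1)\gamma_{ii'}=1-\eta$ and $y=(1-\frac1m)\zeta^2+\frac\eta m$. The inequality becomes $\eta\le2y-y^2$. If $\eta\ge\zeta^2$, then $y\ge\zeta^2$, and we get
$$\eta\le\frac{2(m-1)\zeta^2-m\zeta^4}{m-2}.$$
The right side is at least $\zeta^2$, so this bound also holds when $\eta<\zeta^2$. Subtracting the $r-1$ terms $\gamma_{ii'}$ from (7),
$$4(m-1)\sum_{l\notin S}\gamma_{il}\le m-r-\frac{(m-1)(m-2r)\zeta^2+m(r-1)\zeta^4}{m-2}.$$
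Average over the $m-r$ elements $l\notin S$. ■

**Proof of Theorem 1:** Let $a=\mu_m$ and $b=\mu_1$. If $d\le2$ or $m=2$, the pattern is quasi-uniform. The proof of [2, Lemma 1] then strictly improves every nonuniform distribution. So assume $d,m\ge3$.

For fixed nonuniform $P$, the ratio of its pattern probability to that of the uniform distribution is
$$\frac1{m!}\sum_f\prod_t(mp_{f(t)})^{\mu_t}.$$
This is convex in $(\mu_1,\dots,\mu_m)$, so it suffices to show that it is below 1 at each vertex of $[a,b]^m$. At the two constant vertices this is the arithmetic-geometric mean inequality.

At any other vertex, suppose some maximizer is nonuniform. Its entries are positive, and $x_i\in[a,b]$ by (3). Apply Lemma 7 to a smallest set $S$ of all elements sharing one probability. Let $u>v$ be the values $x_i,x_l$ of the resulting pair, and define $z,s$ as in Lemma 6. Then $\zeta=z\pm s$. With $\beta=1/(m-1)$, Lemmas 5 and 7 give
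$$4\Psi/d^2\le\beta-\beta\big(\alpha\zeta^2+(1-\alpha)\zeta^4\big). \tag{8}$$

*Case $m\ge7$.* By (1), Lemma 6(b) applies. Since $|\zeta|\ge s-|z|\ge2s-1$, (8) yields
$$s^2\Big(0.214-\frac{3\beta}4-\frac{s^2}{5(1+\beta)}\Big)+\beta(2s-1)_+^4\le0.$$
The left side is concave in $\beta$ and positive at $\beta=0$. At $\beta=1/6$, with $\sigma=1/s\ge1$, it equals
$$s^4\big(0.089\sigma^2+\tfrac16(2-\sigma)_+^4-\tfrac6{35}\big).$$
The convex function $0.089\sigma^2+\frac16(2-\sigma)_+^4$ exceeds $0.19$ at $\sigma=1.3$, where its slope lies in $(0,0.003)$. It therefore exceeds $0.189>6/35$ for all $\sigma\ge1$. So the left side is positive throughout $0\le\beta\le1/6$, a contradiction.

*Case $3\le m\le6$.* The integer $L=(m-1)D-d^2$ is nonnegative by (1). In fact $L\ge m-1$:

- For $m=3$, $L\equiv2$ or $3\pmod4$.
- For $m=4$, $L$ is odd, and $L=1$ would give $d^2\equiv2\pmod3$.
- For $m=5$, $L\equiv7\pmod8$ if $d$ is odd, and $L/4\equiv2$ or $3\pmod4$ if $d$ is even.
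- For $m=6$, $L\equiv3\pmod4$, and $L=3$ would give $d^2\equiv2\pmod5$.

Hence Lemma 6(a) applies, and (8) gives
$$\Gamma(\beta,s)s^2\ge\tfrac38z^2+\beta\big(\alpha\zeta^2+(1-\alpha)\zeta^4\big). \tag{9}$$
If $r<m/2$, then $\beta\alpha\ge\frac12,\frac13,\frac19,\frac18$ for $m=3,4,5,6$. Since $s=|\zeta-z|$, the Cauchy-Schwarz inequality gives
$$\Gamma\ge\Big(\frac83+\frac1{\beta\alpha}\Big)^{-1}\ge\frac3{14},\ \frac3{17},\ \frac3{35},\ \frac3{32},$$
respectively. Each contradicts (6).

Otherwise $m\in\{4,6\}$, and $P$ takes two values, each $m/2$ times. Then $(u+v)/2=n/m$, so $z=2j/m-1$. If $z\ne0$, then $s\le1-|z|\le(m/2-1)|z|$. So (9) gives $\Gamma\ge3/8$ for $m=4$ and $\Gamma\ge3/32$ for $m=6$, again contradicting (6). If $z=0$, then $|\zeta|=s$ and (9) gives $\Gamma\ge\beta s^2$. This contradicts (5), since $\frac15\le\beta\le\frac13$. ■

**Proof of Theorem 2:** Let $P$ be a nonuniform PML distribution. Its support size $k$ is finite, and $k>m$ by Theorem 1. Let $a=\mu_m$, and let $b$ be the largest integer with $\sqrt b-\sqrt a<1$.

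By (3), $a(1-e^{-x_i})\le x_i\le b$. The function $a(1-e^{-y})-y$ is concave and vanishes at zero. It is positive at $y=\lambda$, where
$$\lambda=1\ \ (a=2,3),\qquad 3.92\ \ (a=4),\qquad 4.96\ \ (a=5),\qquad a-0.02\ \ (a\ge6).$$
Hence every $x_i\ge\lambda$.

Let $S=\{i:x_i>n/k\}$. Since $\sum N_i$ is constant, (3) gives
$$\sum_{i\in S,\,l\notin S}c_{il}=\operatorname{Var}N_S\le\sum_{i\in S,\,l\notin S}\frac{x_ix_l}n.$$
So some pair with $x_i=u>n/k\ge v=x_l$ satisfies
$$c_{il}\le uv/n\le b/k. \tag{10}$$

*Case $a\ge4$.* Here $d\le a$, and $1\le k-m=\sum_i\Pr(N_i=0)\le ke^{-\lambda}$. By (4) and (10), $\Psi(u,v)\le(a+1)be^{-\lambda}$. For $(a,b)=(4,8)$, for $(a,b)=(5,10)$, and for $a\ge6$ (using $b\le2a$), this gives respectively
$$\Psi<0.80,\qquad\Psi<0.43,\qquad\Psi<0.22. \tag{11}$$

Suppose first that $v\ge a$. For $a=4$, Lemma 6(a) with $\beta=1/3$ gives $\Psi\ge4(\frac13-0.124)>0.83$. For $a\ge5$ we use Lemma 6(b). Its bound is concave in $s^2$, and $1/(1+\beta)\le1-\frac67\beta$, so
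$$4\Psi/d^2\ge\min\{\beta,\ 0.014+0.42\beta\}.$$
For $a=5$, taking $\beta=4/25$ gives $\Psi>0.5$. For $a\ge6$ we have $d\ge5$, and taking $\beta=3/d^2$ gives $\Psi>0.31$. All three contradict (11).

Suppose instead that $\lambda\le v<a$. Then
$$\Psi\ge\frac{dv}{1+\rho+\cdots+\rho^{d-1}}\ge\frac{d(b-\lambda)}{(b/\lambda)^d-1}\ge\frac{d^2}{(b/\lambda)^d-1}.$$
This exceeds $0.97$ for $a=4$ and $0.77$ for $a=5$. For $a\ge6$,
$$d\ln\frac ba\le\frac{d^2}{\sqrt{ab}}\le4+\frac1{\sqrt{ab}}\le4+\frac16,\qquad d\ln\frac a\lambda\le0.021,$$
where we used $d^2=(\sqrt b-\sqrt a)^2(\sqrt b+\sqrt a)^2\le1+4\sqrt{ab}$. So $(b/\lambda)^d<67$ and $\Psi>25/66$. Again all three contradict (11).

*Case $a\in\{2,3\}$.* Here $(a,b)$ is $(2,5)$ or $(3,7)$. Define
$$A(y)=e^y\big(y^2-(a+b-1)y+ab\big).$$
Then $A(0)=ab$, and $A(y)>ab$ for all $y>0$. For $(2,5)$ this holds because $A'(y)=e^y(y-2)^2$. For $(3,7)$ we have $A'(y)=e^y(y-3)(y-4)$ and $A(4)=e^4>21$.

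If there were infinitely many exceptions, there would be a sequence of them with fixed $a$ and $m\to\infty$. Along a subsequence, the pair in (10) converges to limits $u_*\ge v_*\ge1$.

If $u_*=v_*=y$, then $\Psi(u,v)\to(y-a)(y-b)+y$. Lemma 5 and (10) give $A(y)\le ab$, a contradiction.

So let $u_*>v_*$. We adapt the gradient argument for mixture likelihoods [11]. Let $F_t$ be the polynomial $F$ of the pattern with symbol $t$ deleted, and put
$$g_t=\frac{F_t(x)}{F(x)},\qquad G(y)=1+\sum_tg_ty^{\mu_t}.$$
Appending a coordinate $y\ge0$ to $x$ multiplies $F$ by $G(y)$. By optimality, $G(y)\le(1+y/n)^n\le e^y$. In particular $\sum_t g_t<2$. We show that $G(y)\le e^y$ is nearly tight at every $x_i$.

Let $E_t$ denote expectation for the random injection defined by $F_t$, and let $J_l$ indicate that it leaves $l$ unused. Then $\sum_lJ_l=k-m+1$ and $1/g_t=\sum_lx_l^{\mu_t}E_tJ_l$. As $1\le x_l^{\mu_t}\le C:=b^b$, all the $g_t$ are within a factor $C$ of each other. Hence $g_t\le2C/m$.

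The indicators $J_l$ are pairwise nonpositively correlated, by the standard switching argument for matchings (cf. [12]). Take one injection using neither $i$ nor $l$ and another using both. Their alternating path from $i$ ends at an element used only by the first, hence not at $l$. Exchanging the injections along this path gives one that uses $i$ but not $l$, and one that uses $l$ but not $i$. This map is injective and preserves the product of the weights, which proves the claim.

The covariances of $J_i$ with the other indicators sum to $-\operatorname{Var}J_i\ge-E_tJ_i$. Therefore
$$\Pr(N_i=0)=g_t\sum_{l\ne i}x_l^{\mu_t}E_t[J_iJ_l]\ge(1-2Cg_t)E_tJ_i\ge\Big(1-\frac{4C^2}m\Big)E_tJ_i .$$
Also $1=\Pr(N_i=0)+\sum_tg_tx_i^{\mu_t}E_tJ_i$. Combining these with (3), for large $m$,
$$G(x_i)\ge(1-4C^2/m)\,e^{x_i}.$$

Along a further subsequence, $G$ converges to $G_*(y)=1+\sum_{\mu=a}^b\kappa_\mu y^\mu$, with all $\kappa_\mu\ge0$. The function $H(y)=e^y-G_*(y)$ is nonnegative and vanishes at $u_*$ and $v_*$. So $y^{-b}(yH'-aH)$ vanishes at both points. But its derivative is
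$$y^{-b-1}\Big(A(y)-ab+\sum_\mu\kappa_\mu(\mu-a)(b-\mu)y^\mu\Big)>0,$$
a contradiction. ■

**Proof of Theorem 3:** Suppose the uniform distribution over $k$ elements is a local maximum. The variance bound in (3), with $S=\{1\}$, gives the necessary condition of [7],
$$k\sum_t\mu_t(\mu_t-1)\le n(n-1). \tag{12}$$
Take $j$ multiplicities equal to $b$ and $m-j$ equal to $a$, and let
$$Q(j)=j(m-j)d^2-(m-1)(ma+jd).$$
If $Q(j)>0$, then (12) fails for every $k\ge m$. If $Q(j)=0$, it holds with equality for $k=m$ and fails for $k>m$.

With $j_0=\frac m2-\frac{m-1}{2d}>0$, completing the square gives
$$4Q(j)=(m-1)(d^2-1-mD)+d^2\big(1-4(j-j_0)^2\big).$$
By (1) applied to $m+1$, the hypothesis says that $d^2-1-mD\ge0$. Let $j$ be the integer nearest $j_0$, rounding down in a tie. Then $j\ge0$ and $Q(j)\ge0$, which forces $0<j<m$.

It remains to treat $Q(j)=0$ and $k=m$. In that case $j=j_0-\frac12$, and $N_1$ has the same mean and variance as a Binomial$(n,1/m)$ variable. For (2) to hold on both sides of $w_1=1$, their third cumulants must also agree. Divided by the common variance, these cumulants are
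$$d\Big(1-\frac{2j}m\Big)=\frac{m-1+d}m\qquad\text{and}\qquad\frac{m-2}m.$$
They differ, so the uniform distribution is not a local maximum.

Finally, let $m$ be even and $j=m/2$. Then $Q(j)>0$ exactly when $d^2>2(1-\frac1m)(a+b)$. For each large $a$, take the least such $d$. As $a\to\infty$, these patterns satisfy $(\sqrt b-\sqrt a)^2\to1-1/m$, and no uniform distribution is a local maximum for any of them. ■

**Proof of Corollary 4:** If $\sqrt b-\sqrt a<1$, every pattern with multiplicities in $[a,b]$ and sufficiently large $m$ is root-uniform. Each $m$ contributes finitely many patterns, so Theorem 2 gives the claim. If $\sqrt b-\sqrt a\ge1$, Theorem 3 gives an exception for every $m\ge2$. ■
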